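# BEYOND VANISHING ANCHORS: AUDITED HISTORY CORRECTIONS IN ASYNCHRONOUS FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

HERA adds an Anderson correction to each asynchronous federated update and limits that correction to a fraction $\Gamma$ of the base step. Its $O(K^{-1/2})$ stationarity guarantee requires bounded staleness and $\Gamma=O(K^{-1/2})$. For the unchanged method, we replace bounded staleness by bounded concurrency, remove delay from the leading term, and allow $\Gamma=O(K^{-1/4})$. This exponent is a barrier from both sides. Above it, the actual Anderson fit can lose the rate on a convex scalar problem. At or below it, no correction can improve the worst-case rate. We overcome the barrier by auditing each correction against a later arrival. The audited method admits a budget independent of $K$ and keeps the $O(K^{-1/2})$ rate for arbitrary proposals. If the proposals have average alignment $\omega$ with the negative gradient, the same run satisfies $(\mathbb E\|\nabla f(\hat x)\|)^2=O(\min\{K^{-1/2},\omega^{-2}K^{-1}\})$ without knowing $\omega$. This dependence on $K$ and $\omega$ is optimal among rules that damp the proposals.

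## 1 INTRODUCTION

An asynchronous federated server updates its model as soon as a client responds. It avoids waiting for slow clients, but it must work with noisy updates computed at outdated models. These updates also leave a record from which the server may try to extrapolate a better step.

History-Enhanced Residual Acceleration (Anonymous, 2027), cited below as [HERA], extrapolates by Anderson mixing. An *anchor* restricts the correction to at most $\Gamma$ times the length of the base step. The main result of [HERA] gives an average squared gradient of $O(K^{-1/2})$ after $K$ arrivals when $\Gamma$ is proportional to the stepsize. For the fixed budget used in its experiments, the bound has a floor linear in $\Gamma$. Neither regime gives a better rate than ignoring the history. We therefore ask:

*Can one anchoring rule preserve the rate under harmful history proposals and improve it under useful ones?*

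We show that prescribing the budget does not achieve this, while one learned scalar does.

**Related work.** For asynchronous SGD, delay need only affect a lower-order term (Stich & Karimireddy, 2020). Koloskova et al. (2022) and Mishchenko et al. (2022) replace maximum delay by concurrency using delay-adaptive stepsizes or bounded gradients. A recent preprint (arXiv:2612.47628) does so for pure asynchronous SGD with constant stepsizes. Our concurrency bound also covers weights and preconditioners chosen at arrival time, local steps, and corrections that depend on the current noise. The adaptive method FADAS (Wang et al., 2024) is analyzed under bounded gradients and delays. Client control variates can remove heterogeneity from the rate at a cost polynomial in the number of clients (Cheng et al., 2024). We leave the clients unchanged.

Deterministic Anderson safeguards test exact residuals (Zhang et al., 2020). For synchronous stochastic mixing, Wei et al. (2021) damp the mixing term by the square root of the stepsize. That scaling, and the squared-bias bounds of Ajalloeian & Stich (2020), anticipate the sufficiency of our $K^{-1/4}$ budget. To our knowledge, the two-sided barrier and a method that overcomes it are new.

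The audit borrows several ideas. Scoring a step with a later gradient comes from hypergradient descent (Baydin et al., 2018), and Zhuang et al. (2019) learn nonconvex stepsizes through regret bounds. Our scalar learner is a variant of Prod (Cesa-Bianchi et al., 2007), with a protected baseline as in Sani et al. (2014) and a weight floor as in Herbster & Warmuth (1998). Aligned hints are known to improve regret in online linear optimization (Dekel et al., 2017; Bhaskara et al., 2020).

**Contributions.**

- We strengthen the guarantee for unchanged HERA. Staleness may be unbounded, delay enters additively, and the anchor term is quadratic in $\Gamma$ (Theorem 4.1).
- We prove that HERA's own Anderson fit attains this quadratic floor, and that budgets of order $K^{-1/4}$ cannot accelerate (Theorem 4.2).
- Our main result is an audited anchor with no floor. Its rate improves from $K^{-1/2}$ to as fast as $K^{-1}$ according to the quality of the proposals (Theorem 4.3 and Corollary 4.2).

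**Notation.** Norms are Euclidean, and $\operatorname{clip}(z,a,b)$ projects $z$ onto $[a,b]$. Sums over $k$ run from $0$ to $K-1$.

## 2 FROM ASYNCHRONOUS RESIDUALS TO ANCHORED CORRECTIONS

### 2.1 Asynchronous local updates

The objective is $f=N^{-1}\sum_{i=1}^Nf_i$. At arrival $k$, client $i_k$ reports work begun at $x_{s_k}$, with staleness $\tau_k=k-s_k\ge0$. It has run
$$z_{k,0}=x_{s_k},\qquad z_{k,t+1}=z_{k,t}-(\eta/T)g_{k,t},\qquad 0\le t<T.$$
Its displacement is $-\eta g_k$, where $g_k=T^{-1}\sum_tg_{k,t}$. The server commits
$$x_{k+1}=x_k+r_k+e_k,\qquad r_k=-\eta A_kg_k,\qquad A_k=w(\tau_k)\operatorname{Diag}(q_k)^{-1}.\tag{1}$$
The staleness weight lies in $[w_{\min},w_{\max}]\subset(0,\infty)$. The lagged RMS vector $q_k$ depends only on earlier arrivals and has entries in $[q_{\min},q_{\max}]\subset(0,\infty)$.

### 2.2 The HERA correction

For a window $\mathcal H_k$ and ridge $\lambda>0$, HERA computes
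$$\alpha_k=\arg\min_{\mathbf 1^\top\alpha=1}\Big\|\sum_{j\in\mathcal H_k}\alpha_jr_j\Big\|^2+\lambda\|\alpha\|^2,\qquad d_k=\sum_{j\in\mathcal H_k}\alpha_{k,j}(x_j+r_j)-x_k.$$
It accepts $d_k$ if $\langle d_k,r_k\rangle\ge\kappa_{\rm dir}\|r_k\|^2$ and $\|d_k\|\le\Gamma_{\rm step}\|r_k\|$. Given a nominal weight $\rho^0$ and a budget $\Gamma_k$, its correction is
$$\hat e_k=\min\left\{1-\rho^0,\frac{\Gamma_k\|r_k\|}{\|d_k-r_k\|}\right\}(d_k-r_k).$$
It sets $\hat e_k=0$ if the proposal is unavailable, rejected, or equal to $r_k$. Unchanged HERA takes $e_k=\hat e_k$, so
$$\|e_k\|\le\Gamma_k\|r_k\|.\tag{2}$$

Near stationarity, $r_k$ consists mostly of noise. Comparing a proposal with $r_k$ then says little about its effect on $f$, especially because the proposal was built from that same noise. This motivates checking it against a different arrival.

## 3 THE AUDITED ANCHOR

### 3.1 Scoring a correction

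Call arrival $k$ *timely* if $\tau_k\le B$, and *overdue* otherwise. Every arrival contributes its base step. For a radius $D$, define
$$h_k=\frac{\hat e_k}{\max\{D,\|\hat e_k\|\}}\ \text{ if $k$ is timely},\qquad h_k=0\ \text{ otherwise}.\tag{3}$$
If $j<k$ are consecutive timely arrivals, the score of correction $j$ is $a_j=-\langle g_k,h_j\rangle$.

### 3.2 Learning the mixing weight

The server keeps a weight $\theta\in[0,1]$, initially zero. After observing $a_j$, it sets
$$\psi_j=\operatorname{clip}\left(\gamma a_j,-\tfrac14,\tfrac14\right)-6\gamma^2V,\qquad \theta\leftarrow\operatorname{clip}\big(\theta+(\theta+\delta)\psi_j,0,1\big).\tag{4}$$
Here $V$ is the variance bound defined in Section 4. The deduction $6\gamma^2V$ pays for losses hidden by clipping, so finite variance suffices.

> **Algorithm 1** HERA with an audited anchor
>
> **Input:** the inputs of HERA, and $B,D,\gamma,\delta,V$. Set $\theta\leftarrow0$.
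>
> **For** each arrival $k$:
> 1. Compute $g_k$, $r_k$, and the proposed correction $\hat e_k$.
> 2. If $k$ is timely and has a preceding timely arrival, let $j$ be the latest one and apply (4).
> 3. Form $h_k$ by (3) and set $\theta_k\leftarrow\theta$.
> 4. Commit (1) with $e_k=\theta_kDh_k$. Update the RMS state and history.

The committed correction is $\hat e_k$ times a number in $[0,1]$, so only HERA's mixing weight changes. The audit stores one extra vector and needs no function values or extra client work.

## 4 CONVERGENCE ANALYSIS

**Assumption 4.1.** *Every $f_i$ is $L$-smooth, and $f(x_0)-\inf f\le F$, where $L,F>0$.*

**Assumption 4.2.** *The filtration $\mathcal I_k$ contains $s_k$ and everything determined before arrival $k$. Given $\mathcal I_k$, $i_k$, and the earlier local draws, $g_{k,t}$ has mean $\nabla f_{i_k}(z_{k,t})$ and variance at most $\sigma^2$. The probabilities $p_{k,i}=\Pr(i_k=i\mid\mathcal I_k)$ are at most $\Lambda/N$.*

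**Assumption 4.3.** *For every $x$, $N^{-1}\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.*

**Assumption 4.4.** *At most $M$ tasks are in flight: $\#\{k:s_k\le j\le k\}\le M$ for every $j$.*

The first three assumptions are those of [HERA], with the pre-update information understood to include the past. Its bound $\tau_k\le\tau_{\max}$ implies Assumption 4.4 with $M=\tau_{\max}+1$. Assumption 4.4 also permits arbitrarily long, adaptively chosen delays. Set
$$V=\frac{\sigma^2}T+\Lambda\zeta^2,\qquad\chi_k^2=N\sum_i\Big(p_{k,i}-\frac1N\Big)^2,\qquad\bar\chi^2=\frac1K\sum_k\mathbb E\chi_k^2.$$
Uniform sampling means $\Lambda=1$, in which case $\bar\chi=0$. A correction sequence is *adapted* if its $k$th term is $\mathcal I_{k+1}$-measurable. It may thus depend on $g_k$ and on $f$.

### 4.1 Prescribed anchors

**Theorem 4.1.** *Suppose Assumptions 4.1–4.4 hold. Let adapted corrections satisfy (2) with deterministic budgets*
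$$\Gamma_k\le\Gamma_{\max}<\Gamma_*:=\frac{2\sqrt{q_{\min}q_{\max}}}{q_{\min}+q_{\max}},\qquad\bar\Gamma^2:=\frac1K\sum_k\Gamma_k^2.$$
*There are $c,C>0$, depending only on $\Gamma_{\max}$ and the bounds on $w$ and $q$, such that $\eta\le c/(LM)$ and $K\ge M/c$ imply*
$$\frac1K\sum_k\mathbb E\|\nabla f(x_k)\|^2\le C\left(\frac F{\eta K}+L\eta V+\bar\Gamma^2V+\zeta^2\bar\chi^2\right).$$

Substitution gives the following rate.

**Corollary 4.1.** *In Theorem 4.1, take uniform sampling, $\bar\Gamma\le(LF/(VK))^{1/4}$, and*
$$\eta=\min\left\{\frac c{LM},\sqrt{\frac F{LVK}}\right\}.\tag{5}$$
*Then*
$$\frac1K\sum_k\mathbb E\|\nabla f(x_k)\|^2\le C\left(\sqrt{\frac{LFV}K}+\frac{LMF}K\right).\tag{6}$$

For comparison, optimizing [HERA, Theorem 4.1] gives a leading term of order $\sqrt{LF(1+\tau_{\max})(\sigma^2+\zeta^2)/K}$, under $\Gamma_k=O(\eta)$. The leading term of (6) has no delay factor and divides $\sigma^2$ by $T$. The fixed-budget term also improves from order $\Gamma$ in [HERA, Theorem 4.2] to order $\Gamma^2$.

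The next theorem shows the limits of this approach. Its instances are convex and one-dimensional, with uniform sampling, $\sigma=0$, $T=1$, no delay, and $w=q=1$.

**Theorem 4.2 (Two-sided barrier).** *There is a universal $c_0>0$ such that the following hold for all $L,F,\zeta>0$ and $0<\Gamma\le c_0$.*

*(a) Run HERA with $\mathcal H_k=\{k-2,k-1,k\}$ for $k\ge2$, $\kappa_{\rm dir}=1/4$, $\Gamma_{\rm step}=1$, $\rho^0=0.8$, and $\Gamma_k\equiv\Gamma$. Suppose $\eta\zeta^2\le c_0F$ and $\eta^2\zeta^2\le c_0\lambda$. On some five-client instance, with probability at least $1/2$,*
$$|f'(x_k)|^2\ge c_0\min\{\Gamma^2\zeta^2,LF\}\qquad\text{for all }k\ge0.$$

*(b) Let $K\ge c_0^{-1}\max\{LF/\zeta^2,\zeta^2/(LF)\}$. On some two-client instance, every $\eta>0$ and all adapted corrections satisfying (2) with $K^{-1}\sum_k\Gamma_k\le\Gamma$ give*
$$\Big(\frac1K\sum_k\mathbb E|f'(x_k)|\Big)^2\ge c_0\min\left\{\sqrt{\frac{LF\zeta^2}K},\frac{LF}{\Gamma^2K}\right\}.$$

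By (a), a budget with $K^{-1/4}\ll\Gamma\le c_0$ loses the $K^{-1/2}$ rate. By (b), a budget of order $K^{-1/4}$ or less cannot beat that rate, even if the proposals are computed with full knowledge of $f$.

### 4.2 Audited anchors

Fix an integer $J\ge1$, the number of separate useful periods the server should be able to exploit. Set
$$D=\sqrt{\frac F{LMK}},\quad B=\nu M,\quad\ell=\log\Big(2+\frac{JV}{LMF}\Big),\quad\delta=e^{-\ell},\quad\gamma=c'\sqrt{\frac{J\ell}{KV+LMF}}.\tag{7}$$
When the second term of (5) is active, $D=\eta\sqrt{V/M}$. The permitted correction is then a fraction of the residual scale $\eta\sqrt V$ that does not shrink with $K$.

**Theorem 4.3 (Main result).** *Suppose Assumptions 4.1–4.4 hold with uniform sampling. There are an integer $\nu\ge8$ and constants $c,c',C>0$, depending only on the bounds on $w$ and $q$, with the following property. Run Algorithm 1 with (5), (7), and $K\ge\max\{M/c,V/(LF),J\ell\}$. For every adapted proposal sequence $\hat e_k$:*

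*(a) The stationarity bound (6) holds.*

*(b) For every deterministic union $\mathcal T\subseteq\{0,\dots,K-1\}$ of at most $J$ intervals,*
$$\frac1K\sum_{k\in\mathcal T}\mathbb E\langle-\nabla f(x_k),h_k\rangle\le C\sqrt{\frac{LMF+JV\ell}K}.$$

Part (a) covers HERA proposals with any budget and history policy. Part (b) says that little descent remains along the proposed directions. If those directions are informative, the gradient itself must be small.

**Corollary 4.2 (Acceleration).** *In Theorem 4.3, suppose $|\mathcal T|\ge K/2$, and let $\mathcal T^\circ$ be its timely indices. Suppose that, for some $\omega>0$,*
$$\mathbb E\sum_{k\in\mathcal T^\circ}\langle-\nabla f(x_k),h_k\rangle\ge\omega\,\mathbb E\sum_{k\in\mathcal T^\circ}\|\nabla f(x_k)\|.\tag{8}$$
*For $\hat x$ drawn uniformly from the iterates indexed by $\mathcal T^\circ$,*
$$\big(\mathbb E\|\nabla f(\hat x)\|\big)^2\le C\min\left\{\sqrt{\frac{LFV}K}+\frac{LMF}K,\ \frac{LMF+JV\ell}{\omega^2K}\right\}.\tag{9}$$

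Algorithm 1 uses neither $\omega$ nor $\mathcal T$. Condition (8) is only an average, and proposals outside $\mathcal T$ may be adversarial. If $\mathcal T$ is the whole run, $\hat x$ is simply a random timely iterate.

**Optimality.** Take the instance of Theorem 4.2(b) with $\zeta^2\le LF$, $M=J=1$, and $K$ large. There $D=\eta\zeta$ and $D/2\le|r_k|\le2D$. The proposals $\hat e_k=-\Gamma|r_k|\operatorname{sign}f'(x_k)$ satisfy (8) on the whole run with $\omega=\Gamma/2$. Any rule that multiplies them by numbers in $[0,1]$ is subject to Theorem 4.2(b). Thus (9) is tight up to a constant for such rules, across both branches of the minimum.

Appendix A proves the upper bounds and gives an example in which stored updates alone yield the fast rate. Appendix B proves Theorem 4.2.

## 5 CONCLUSION

A prescribed anchor becomes unsafe at the scale $K^{-1/4}$, which is also the scale it must exceed to accelerate. Auditing corrections against later arrivals removes this conflict. The resulting method keeps the asynchronous SGD rate for every proposal sequence and reaches order $K^{-1}$ when proposals have constant average alignment. Neither guarantee requires bounded staleness.

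## A CONVERGENCE PROOFS

Write $G_k=\nabla f(x_k)$, $S_k=\|G_{s_k}\|^2$, $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal I_k]$, and $\mu_k=\mathbb E_kg_k$. The matrix $A_k$ is $\mathcal I_k$-measurable, with spectrum between $A_-=w_{\min}/q_{\max}$ and $A_+=w_{\max}/q_{\min}$. Define
$$X=\sum_k\mathbb E\|G_k\|^2,\qquad Y=\sum_k\mathbb ES_k,\qquad Z=\sum_k\mathbb E\|e_k\|^2,$$
$$Q=\sum_k\mathbb E\|\mu_k-G_{s_k}\|^2,\qquad U=\sum_k\mathbb E\big[\|G_k\|\,\|G_k-G_{s_k}\|\big].$$
For both algorithms these quantities are finite, by Lemma A.1 and induction on $k$.

### A.1 Auxiliary estimates

The first lemma refines the local-SGD estimates of [HERA] by retaining the factor $1/T$.

**Lemma A.1.** *If $L\eta\le1/4$, then*
$$\|\mu_k-G_{s_k}\|^2\le2\chi_k^2\zeta^2+12L^2\eta^2(S_k+V),$$
$$\mathbb E_k\|g_k-G_{s_k}\|^2\le3V+12L^2\eta^2S_k,\qquad\mathbb E_k\|g_k\|^2\le6(S_k+V).$$

*Proof.* Condition on $\mathcal I_k$ and $i_k=i$, and put $x=x_{s_k}$. Let $R$ be the largest conditional root-mean-square norm of $z_{k,t}-x$. The local noises are orthogonal, so Minkowski's inequality gives
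$$R\le\eta\big(\|\nabla f_i(x)\|+LR+\sigma/\sqrt T\big),\qquad\text{hence}\qquad R\le\tfrac43\eta\big(\|\nabla f_i(x)\|+\sigma/\sqrt T\big).$$
Write $g_k=\nabla f_i(x)+n+m$, where $n$ is the average local noise. Then $n$ is centered with second moment at most $\sigma^2/T$, and $m$ has second moment at most $L^2R^2$.

Now average over $i$, using $\sum_ip_{k,i}\|\nabla f_i(x)-\nabla f(x)\|^2\le\Lambda\zeta^2$. This gives
$$\mathbb E_k\|m\|^2\le6L^2\eta^2(S_k+V),\qquad\mathbb E_k\|\nabla f_{i_k}(x)-\nabla f(x)+n\|^2\le V.$$
Cauchy–Schwarz also gives $\|\sum_i(p_{k,i}-1/N)(\nabla f_i(x)-\nabla f(x))\|^2\le\chi_k^2\zeta^2$. All three claims follow from $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ and $L\eta\le1/4$. ∎

Let $B=\nu M\le K$ with $\nu\ge8$. Partition $\{0,\dots,K-1\}$ into consecutive blocks with lengths in $[B,2B)$. For a block $I$, let $I^+$ be its union with the preceding block, if there is one. Put
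$$\Omega_I=L\max_{j,l\in I^+}\|x_j-x_l\|,\qquad H=\sum_I|I|\,\mathbb E\Omega_I^2.$$

**Lemma A.2.** *Any $B$ consecutive arrivals include at most $M$ overdue ones. Moreover, for a universal $C$,*
$$Y\le4(X+H),\qquad U\le\sqrt{XH}+7\nu^{-1/2}(X+H),$$
$$H\le CL^2B\sum_k\mathbb E\|r_k\|^2+CL^2B^2\Big(\sum_k\mathbb E\|\mathbb E_kr_k\|^2+Z\Big).$$

*Proof.* An overdue $k\in[j,j+B)$ satisfies $s_k\le j\le k$. Assumption 4.4 gives the first claim.

Let $m_I=\min_{j\in I}\|G_j\|$, so that $\|G_j\|^2\le2(m_I^2+\Omega_I^2)$ on $I$. An arrival with $s_k\in I$ either belongs to $I$ or is in flight at $\max I$. There are at most $|I|+M\le2|I|$ such arrivals. Summing over blocks bounds $Y$.

A timely $k\in I$ has $s_k\in I^+$, so timely arrivals contribute at most $\sqrt{XH}$ to $U$. Each block has at most $2M$ overdue arrivals, whence
$$\mathbb E\sum_{k\text{ overdue}}\|G_k\|^2\le\frac4\nu(X+H).$$
Also $\sum_k\mathbb E\|G_k-G_{s_k}\|^2\le2X+2Y\le10(X+H)$. Cauchy–Schwarz bounds the overdue contribution by $\sqrt{40/\nu}\,(X+H)$.

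Finally, split each step as $(r_k-\mathbb E_kr_k)+(\mathbb E_kr_k+e_k)$. Apply Doob's $L^2$ inequality to the first part and Cauchy–Schwarz to the second. Since $|I^+|\le4B$,
$$\mathbb E\Omega_I^2\le CL^2\sum_{k\in I^+}\big(\mathbb E\|r_k\|^2+B\,\mathbb E\|\mathbb E_kr_k+e_k\|^2\big).$$
Multiply by $|I|\le2B$ and sum. Each index lies in at most two sets $I^+$. ∎

Define
$$\varrho=LM\eta,\qquad\mathcal R=L\eta KV+K\zeta^2\bar\chi^2+LMZ/\eta.$$

**Proposition A.1.** *For every $\epsilon>0$, there are $\nu\ge8$ and $c,C>0$, depending only on $\epsilon$ and $A_+$, such that $\varrho\le c$ and $K\ge\nu M$ imply*
$$H\le C\varrho(\varrho X+\mathcal R),\qquad Y\le5X+\mathcal R,\qquad U\le\epsilon X+C\mathcal R,\tag{10}$$
$$\sum_k\mathbb E\langle G_k,A_kG_k\rangle-\frac1\eta\sum_k\mathbb E\langle G_k,e_k\rangle\le\frac F\eta+\epsilon X+C\mathcal R.\tag{11}$$

*Proof.* Since $L\eta\le\varrho$, Lemma A.1 gives
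$$\sum_k\mathbb E\|r_k\|^2\le6A_+^2\eta^2(Y+KV),\qquad\sum_k\mathbb E\|\mathbb E_kr_k\|^2\le2A_+^2\eta^2(Y+Q),$$
$$Q\le2K\zeta^2\bar\chi^2+12\varrho(\varrho Y+L\eta KV).\tag{12}$$
For fixed $\nu$, Lemma A.2 therefore yields $H\le C\varrho(\varrho Y+\mathcal R)$. Substitute $Y\le4(X+H)$ and take $c$ small enough to absorb $H$. This proves the first two bounds in (10).

For any $\epsilon_1>0$,
$$U\le(\epsilon_1+7\nu^{-1/2})X+\big((4\epsilon_1)^{-1}+7\big)H.$$
Choose $\epsilon_1$ small, then $\nu$ large, then $c$ small. This makes the total coefficient of $X$ as small as desired and proves the third bound.

Smoothness gives $f(x_{k+1})\le f(x_k)+\langle G_k,r_k+e_k\rangle+L\|r_k\|^2+L\|e_k\|^2$. Sum, take expectations, and use $\mathbb E_kr_k=-\eta A_k\mu_k$. The left side of (11) is at most
$$\frac F\eta+A_+U+A_+\sqrt{XQ}+6A_+^2L\eta(Y+KV)+\frac{LZ}\eta.$$
Arrange that $A_+U\le\epsilon X/3+C\mathcal R$, and use $A_+\sqrt{XQ}\le\epsilon X/3+CQ$. By (10) and (12), $CQ$ and the last two terms total at most $C\varrho X+C\mathcal R$. Reducing $c$ proves (11). ∎

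Below we always take $c\le1/\nu$, so that $K\ge M/c$ implies $K\ge B$.

### A.2 Proof of Theorem 4.1

If a symmetric matrix $A$ has spectrum in $[a,b]\subset(0,\infty)$, then $(A-aI)(A-bI)\preceq0$. This gives the Kantorovich inequality
$$(a+b)\langle v,Av\rangle\ge\|Av\|^2+ab\|v\|^2\ge2\sqrt{ab}\,\|v\|\|Av\|.$$
Consequently $\langle G_k,A_kG_k\rangle\ge\Gamma_*\|G_k\|\|A_kG_k\|$. By (2) and $\Gamma_k\le1$,
$$\frac{\langle G_k,e_k\rangle}\eta\le\Gamma_{\max}\|G_k\|\|A_kG_k\|+A_+\|G_k\|\|G_k-G_{s_k}\|+A_+\Gamma_k\|G_k\|\|g_k-G_{s_k}\|.$$
Young's inequality and Lemma A.1 bound the expected sum of the last term by $\epsilon X+C(K\bar\Gamma^2V+\varrho^2Y)$.

Put $\mathcal R_0=K(L\eta V+\bar\Gamma^2V+\zeta^2\bar\chi^2)$. Lemma A.1 also gives $LMZ/\eta\le6A_+^2\varrho(Y+K\bar\Gamma^2V)$. With $Y\le5X+\mathcal R$ and $c$ small, this implies $\mathcal R\le2\mathcal R_0+C\varrho X$. Inserting these estimates into (11),
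$$(\Gamma_*-\Gamma_{\max})A_-X\le\frac F\eta+\big((2+A_+)\epsilon+C\varrho\big)X+C\mathcal R_0.$$
Choose $\epsilon$, then $c$, so that the coefficient of $X$ on the right is at most half that on the left. Rearranging and dividing by $K$ proves the theorem. ∎

### A.3 The scalar learner

Let $\sum_j'$ run over the timely arrivals that receive a score, namely all but the last.

**Lemma A.3.** *Suppose $L\eta\le1/4$ and $6\gamma^2V\le1/4$. For a universal $C_1$ and every $\mathcal T$ as in Theorem 4.3,*
$$\mathbb E{\sum_j}'\theta_ja_j\ge-C_1\gamma(\delta KV+Y),\tag{13}$$
$$\mathbb E{\sum_j}'\theta_ja_j\ge\mathbb E{\sum_j}'\mathbf 1_{\{j\in\mathcal T\}}a_j-\frac{2J\ell}\gamma-C_1\gamma(KV+Y).\tag{14}$$

*Proof.* For $v\in\{0,1\}$, define
$$\Phi_v(\theta)=\theta-(v+\delta)\log(1+\theta/\delta),\qquad\theta>-\delta.$$
This function is convex and minimized at $v$, so clipping to $[0,1]$ cannot increase it. Since $|\psi_j|\le1/2$, we have $\log(1+\psi_j)\ge\psi_j-\psi_j^2$. For consecutive timely arrivals $j<k$, (4) therefore gives
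$$\Phi_v(\theta_k)-\Phi_v(\theta_j)\le(\theta_j-v)\psi_j+(v+\delta)\psi_j^2.$$
Sum this with a binary sequence $v_j$ having $J'$ runs of ones. The $\Phi_0$ parts telescope to a nonnegative number, because the initial weight is zero. The remaining logarithms telescope on each run. Since $\log(1+1/\delta)\le2\ell$,
$${\sum_j}'\theta_j\psi_j\ge{\sum_j}'v_j\psi_j-2J'\ell-{\sum_j}'(v_j+\delta)\psi_j^2.\tag{15}$$

Clipping changes $\gamma a_j$ by at most $(|\gamma a_j|-1/4)_+\le\gamma^2a_j^2$. Index each score by the arrival $k$ that produces it. Whether $k$ produces a score is $\mathcal I_k$-measurable, as are the corresponding $j$, $\theta_j$, and $h_j$. Lemma A.1 gives $\mathbb E_ka_j^2\le6(S_k+V)$, and hence
$$\gamma\mathbb E_ka_j-12\gamma^2(S_k+V)\le\mathbb E_k\psi_j\le\gamma\mathbb E_ka_j+6\gamma^2S_k,\qquad\mathbb E_k\psi_j^2\le15\gamma^2(S_k+V).$$
Take expectations in (15) and divide by $\gamma$. The choices $v_j\equiv0$ and $v_j=\mathbf 1_{\{j\in\mathcal T\}}$ give (13) and (14). ∎

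### A.4 Proof of Theorem 4.3

Apply Proposition A.1 with $\epsilon=A_-/8$. Here $Z\le KD^2=F/(LM)$ and $L\eta^2KV\le F$, so $\mathcal R\le2F/\eta$. Write $a_k^\circ=-\langle G_k,h_k\rangle$. Equations (10)–(12) become
$$(A_--\epsilon)\eta X+D\,\mathbb E\sum_k\theta_ka_k^\circ\le CF,\tag{16}$$
$$H+Q\le C\varrho(\varrho X+F/\eta),\qquad Y\le5X+2F/\eta.\tag{17}$$

**Accuracy of the scores.** Let $v_k\in[0,1]$ be adapted weights. Consecutive timely arrivals $j<k$ satisfy $k-j\le M+1\le B$ by Lemma A.2. If $k\in I$, both $j$ and $s_k$ thus lie in $I^+$, and
$$|\mathbb E_ka_j-a_j^\circ|\le\|\mu_k-G_j\|\le\|\mu_k-G_{s_k}\|+\Omega_I.$$
The one unscored correction contributes at most $\mathbb E\max_k\|G_k\|\le\sqrt X$. Therefore
$$D\Big|\mathbb E\sum_kv_ka_k^\circ-\mathbb E{\sum_j}'v_ja_j\Big|\le D\big(\sqrt{KH}+\sqrt{KQ}+\sqrt X\big)\le2\epsilon\eta X+CF.\tag{18}$$
To verify the last step, note that $D^2K=F\eta/\varrho$. By (17), the first two terms total at most $C\sqrt{F(\varrho\eta X+F)}\le\epsilon\eta X+CF$. The conditions on $K$ give $\varrho K\ge1$. Hence $D^2\le F\eta$ and $D\sqrt X\le\epsilon\eta X+CF$.

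**Parameter bounds.** Take $c'\le1/5$. From (5) and (7), $D/\eta\le c^{-1}\sqrt{V+LMF/K}$. Using $J\ell\le K$, we obtain
$$6\gamma^2V\le\tfrac14,\qquad D\gamma\le(c'/c)\eta,\qquad D\gamma\delta KV\le Fe^{-\ell}\sqrt{\ell e^\ell}\le F,$$
$$\frac{J\ell}\gamma+\gamma KV\le\frac2{c'}\sqrt{K(LMF+JV\ell)}.\tag{19}$$
By (17), we may fix $c'$ so small that $C_1D\gamma Y\le\epsilon\eta X+F$.

**Part (a).** Combining (16) with (18) for $v_k=\theta_k$ gives
$$(A_--3\epsilon)\eta X+D\,\mathbb E{\sum_j}'\theta_ja_j\le CF.\tag{20}$$
Now (13) yields $(A_--4\epsilon)\eta X\le CF$. Thus $X\le CF/\eta$, which is (6).

**Part (b).** Insert (14) into (20). Then apply (18) with $v_k=\mathbf 1_{\{k\in\mathcal T\}}$, using $\eta X\le CF$. This gives
$$D\,\mathbb E\sum_{k\in\mathcal T}a_k^\circ\le CF+CD\left(\frac{J\ell}\gamma+\gamma KV\right).$$
Divide by $DK$, and use (19) and $F/(DK)=\sqrt{LMF/K}$. ∎

### A.5 Proof of Corollary 4.2

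There are at most $K/B$ blocks, each with at most $2M$ overdue arrivals. Hence at most $K/4$ arrivals are overdue, and $|\mathcal T^\circ|\ge K/4$. It follows that
$$\mathbb E\|\nabla f(\hat x)\|\le\frac4K\,\mathbb E\sum_{k\in\mathcal T^\circ}\|G_k\|.$$
Cauchy–Schwarz and Theorem 4.3(a) give the first bound in (9). Since $h_k=0$ at overdue arrivals, (8) and Theorem 4.3(b) give the second. ∎

### A.6 An example using only stored updates

This example uses the cached average of Le Roux et al. (2012). It shows that server history can supply useful proposals, although dedicated variance-reduction methods have better dependence on $N$.

In Theorem 4.3, let $\sigma=0$, $T=J=1$, and $\tau_k\le\tau_{\max}$. Put $n=\lceil N\log(NK)\rceil$ and $M=\tau_{\max}+n$. If every client occurs among the latest $n$ arrivals, let $\bar g_k$ average their latest gradients and propose $\hat e_k=-D\bar g_k/\|\bar g_k\|$. Propose zero if a client is missing or $\bar g_k=0$.

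The expected number of indices with a missing client is at most $n+KNe^{-n/N}\le2M$. At every other $k\in I$, smoothness gives $\|\bar g_k-G_k\|\le\Omega_I$, so $a_k^\circ\ge\|G_k\|-2\Omega_I$. Therefore
$$\sum_k\mathbb E\|G_k\|\le\mathbb E\sum_ka_k^\circ+2\sqrt{KH}+\sqrt{2MX}.$$
From $X\le CF/\eta$, (17), and $M\le K$, we have $H\le CLMF$ and $MX\le CK(LMF+V)$. Theorem 4.3(b) now gives
$$\Big(\frac1K\sum_k\mathbb E\|\nabla f(x_k)\|\Big)^2\le C\,\frac{LF(\tau_{\max}+N\log(NK))+\zeta^2\ell}K,$$
with no alignment hypothesis.

## B PROOF OF THEOREM 4.2

Both parts use a slope $\varepsilon>0$ with $\varepsilon^2\le LF/2$. Define
$$f(0)=0,\qquad f'(x)=\operatorname{clip}(Lx,-\varepsilon,\varepsilon),\qquad f_i(x)=f(x)+\xi^{(i)}x,\qquad x_0=F/\varepsilon.$$
The offsets $\xi^{(i)}$ will have mean zero and mean square $\zeta^2$. Assumptions 4.1–4.4 then hold, and $f'=\varepsilon$ on $[x_0/2,\infty)$. The variables $\xi_k=\xi^{(i_k)}$ are independent, and $r_k=-\eta(f'(x_k)+\xi_k)$.

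### B.1 The floor is attained

Let $\varsigma=\zeta/\sqrt6$. Give two clients offset $3\varsigma$ and three clients offset $-2\varsigma$. Choose $\varepsilon=\min\{\Gamma\varsigma/5,\sqrt{LF/2}\}$.

Under the affine constraint, $\|\alpha\|^2=1/3+\|\alpha-\mathbf 1/3\|^2$. Comparing the Anderson objective at $\alpha_k$ and $\mathbf 1/3$ gives
$$\|\alpha_k-\mathbf 1/3\|\le4\eta\varsigma/\sqrt\lambda.$$
Consecutive candidates $x_j+r_j$ differ by $r_j+e_{j-1}$, so
$$d_k-r_k=-(\alpha_{k,k-1}+\alpha_{k,k-2})(r_k+e_{k-1})-\alpha_{k,k-2}(r_{k-1}+e_{k-2}).$$
Since $|f'|\le\Gamma\varsigma/5$ and $|e_j|\le4\Gamma\eta\varsigma$, uniformly in $k\ge2$,
$$\frac{d_k}{r_k}=\frac13\Big(1-\frac{\xi_{k-1}}{\xi_k}\Big)+O\Big(\Gamma+\frac{\eta\varsigma}{\sqrt\lambda}\Big).$$
The main term is $0$ if the offsets agree, and is $5/9$ or $5/6$ otherwise. For small $c_0$, the proposal is therefore accepted exactly when $\xi_k\ne\xi_{k-1}$. On acceptance, $(d_k-r_k)/r_k\le-1/7$. With $\Gamma\le1/35$, the anchor is active and $e_k=-\Gamma r_k$.

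Let $\iota_k=\mathbf 1_{\{\xi_k\ne\xi_{k-1}\}}$ for $k\ge2$, and $\iota_0=\iota_1=0$. Then
$$x_n\ge x_0-\eta\sum_{k<n}W_k,\qquad W_k=\varepsilon+(1-\Gamma\iota_k)\xi_k.$$
For $k\ge2$, we have $\mathbb E[\iota_k\xi_k]=6\varsigma/25$, so $\mathbb EW_k\le-\Gamma\varsigma/25$. Also $|W_k|\le4\varsigma$. Hoeffding's lemma gives $\mathbb Ee^{tW_k}\le1$ at $t=\Gamma/(200\varsigma)$.

Within each parity class of indices $k\ge2$, the $W_k$ are independent. By Ville's inequality, the probability that a partial sum in that class ever exceeds $x_0/(8\eta)$ is at most
$$\exp\Big(-\frac{tx_0}{8\eta}\Big)\le\exp\Big(-\frac F{320\eta\varsigma^2}\Big)\le\frac14$$
for small $c_0$. The first two steps contribute at most $8\eta\varsigma\le x_0/4$. With probability at least $1/2$, every iterate therefore lies in $[x_0/2,\infty)$. There
$$|f'|^2=\varepsilon^2=\min\{\Gamma^2\zeta^2/150,\ LF/2\}.\qquad∎$$

### B.2 Small budgets cannot accelerate

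Use offsets $\pm\zeta$, and put
$$u=(LF\zeta^2/K)^{1/4},\qquad\phi=\max\{u,\Gamma\zeta\},\qquad\varepsilon=\frac{u^2}{16\phi},\qquad\eta_0=\frac{u^2}{L\zeta^2}=\frac F{u^2K}.$$
The hypotheses imply $\phi\le c_0^{1/4}\zeta$, $\varepsilon\le\zeta/16$, $\varepsilon^2\le LF/256$, and $\zeta\le\phi\sqrt K$. Write $x_{k+1}=x_k-\eta\xi_k+v_k$. By (2),
$$\sum_k|v_k|\le\eta K(\varepsilon+2\Gamma\zeta)\le3\eta\phi K.$$

**Case $\eta\le\eta_0$.** The last sum is at most $3x_0/16$. For $k\le K$, the noise $\eta\sum_{j<k}\xi_j$ has variance at most $F/L\le x_0^2/256$. Chebyshev's inequality gives $\Pr(x_k\ge x_0/2)\ge15/16$. Hence $\mathbb E|f'(x_k)|\ge\varepsilon/2$ for every such $k$.

**Case $\eta>\eta_0$.** Let $a=\varepsilon/(21L)$, $b=\max\{a,\eta\zeta\}$, and $\Psi(x)=\sqrt{x^2+b^2}$. This function is convex and $1$-Lipschitz, and $\Psi''\ge1/(12b)$ on $[-2b,2b]$. Thus
$$\mathbb E_k\Psi(x_{k+1})\ge\Psi(x_k)+\frac{\eta^2\zeta^2}{24b}\mathbf 1_{\{|x_k|\le a\}}-\mathbb E_k|v_k|.$$
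Summing, and using $\mathbb E|x_K-x_0|\le\eta\zeta\sqrt K+3\eta\phi K\le4\eta\phi K$, gives
$$\frac1K\sum_k\Pr(|x_k|\le a)\le\frac{168\,b\phi}{\eta\zeta^2}\le168\max\left\{\frac1{336},\frac\phi\zeta\right\}\le\frac12$$
when $c_0\le336^{-4}$. Outside $[-a,a]$, we have $|f'|\ge\varepsilon/21$.

In both cases $K^{-1}\sum_k\mathbb E|f'(x_k)|\ge\varepsilon/42$. The claim follows from
$$\varepsilon^2=\frac1{256}\min\left\{\sqrt{\frac{LF\zeta^2}K},\frac{LF}{\Gamma^2K}\right\}.\qquad∎$$

## C LIMITATIONS

The results use a constant stepsize, equal inner steps, and bounded RMS denominators. The tuning requires $K$ and upper bounds on $L$, $F$, $V$, and $M$. Theorem 4.3 assumes uniform sampling. Its fast rate concerns the square of the expected gradient norm and requires informative proposals. We do not prove that a short Anderson window always supplies them, and Theorem 4.2(a) shows that such a window can be harmful. The optimality of (9) is established among damping rules in the stated regime. We do not claim that the term $JV\ell$ is optimal, and we report no experiments.
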